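# How Much Misspecification Does Dimension Reduction Absorb? Doubly Robust Conditional Treatment Effects under Arbitrary Covariate Laws

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider the doubly robust estimator of the average treatment effect given covariates $X_1$, with one nuisance model misspecified. Ye, Guo and Zhu (2020) found that a nonparametric fit of the other nuisance function absorbs the error and restores the asymptotic variance of the correctly specified case, whereas a fit on a lower-dimensional index absorbs nothing. We determine how much an index absorbs under an arbitrary bounded covariate law in which $X_1$ has a density. The answer is governed by the atoms of the conditional law of $X_1$ given the index. For almost every $q$-dimensional index, absorption is complete when the intrinsic dimension of the covariates is below $q$, and absent when it is above $q$. At equality, as with a single index and discrete controls, it can be partial. The variance can then lie above both known variances or below both, and estimates at distinct points can remain correlated in the limit. The same atoms determine the efficiency bound of the dimension reduction model. We also give standard errors that are valid in all these cases under a misspecified propensity score.

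*Key words and phrases:* Asymptotic variance, Conditional average treatment effect, Discrete covariates, Doubly robust estimation, Intrinsic dimension.

## 1. Introduction

The conditional average treatment effect (CATE) describes how a treatment effect varies with a few covariates $X_1$, while a longer vector $X$ controls for confounding. Abrevaya, Hsu and Lieli (2015) estimated it by weighting with the propensity score (PS). Lee, Okui and Whang (2017) added outcome regressions (OR) to obtain a doubly robust (DR) estimator. When both nuisance functions are estimated well, the DR estimator behaves as if they were known (Fan et al., 2022; Kennedy, 2023). We write $V_1$ for its asymptotic variance in that case.

Ye, Guo and Zhu (2020) studied what happens when one model is wrong. With parametric fits, the variance becomes $V_2$ under a wrong PS and $V_3$ under a wrong OR. If the remaining nuisance function is fitted nonparametrically, the variance returns to $V_1$, and they say that the fit absorbs the misspecification. If it is fitted on an index $B^\top X$ of lower dimension, which is the method they recommend, they obtain $V_2$ or $V_3$ again. For OR and weighting estimators, Li, Zhou and Zhu (2020) and Zhou and Zhu (2020) showed that it matters whether $X_1$ is among the indices. These three papers are the closest to ours, and they work with continuously distributed covariates.

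In applications, $X$ usually contains dummy variables, counts, powers and interactions, so it has no density. We therefore ask which feature of the covariate law makes an index absorb misspecification, and how much it absorbs.

For a fixed functional, the effect of a first-step fit is described by the correction term of Newey (1994). Work on inference with one inconsistent nuisance estimator, such as Benkeser et al. (2017), van der Laan, Luedtke and Carone (2024) and Gu et al. (2026), also concerns root-$n$ functionals. For CATE, the issue is which part of the correction survives as the window around $x_1$ shrinks. Our main findings are as follows.

- Draw a second unit from the population with the same index value as a given unit. Only the event that the two have exactly the same $X_1$ contributes to absorption. This gives variances $V_5$ and $V_6$ for every covariate law.
- If the two values of $X_1$ differ by a fixed amount $t$ with positive probability, the estimates at $x_1$ and $x_1+t$ can be asymptotically correlated.
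- For almost every index, the deciding comparison is between its dimension and the intrinsic dimension of $X$. The number of covariates plays no role.
- The efficiency bound of the index model is determined by the same probability of a tie.

Table 1 summarizes the variances.

**Table 1.** Asymptotic variance when the correct nuisance model is fitted on a $q$-dimensional index.

| Law of the covariates given the index | Holds for almost every index when | Wrong PS | Wrong OR |
|---|---|---|---|
| $X_1$ has no atoms | intrinsic dimension $>q$ | $V_2$ | $V_3$ |
| $X_1$ has atoms | intrinsic dimension $=q$ (analytic designs) | $V_5$, possibly above or below both $V_1,V_2$ | $V_6\in[V_1,V_3]$ |
| $X$ is determined | intrinsic dimension $<q$ | $V_1$ | $V_1$ |

Section 2 sets up the notation and Section 3 defines the estimators. Section 4 states the results, Section 5 evaluates them in an example, and Section 6 concludes. The technical conditions and all proofs are in Section 7.

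## 2. Framework and Notation

We observe independent copies of $(X,D,Y)$, where $D\in\{0,1\}$ and $Y=DY(1)+(1-D)Y(0)$. The vector $X_1\in\mathbb R^k$ consists of the first $k$ coordinates of $X\in\mathbb R^d$. For $j=0,1$, put
$$p_j(X)=P(D=j\mid X),\quad m_j(X)=E\{Y(j)\mid X\},\quad v_j(X)=\operatorname{Var}\{Y(j)\mid X\}.$$
Write $p=p_1$ and $\delta=m_1-m_0$. The CATE is $\tau(x_1)=E(\delta\mid X_1=x_1)$. We abbreviate conditioning on $X_1=x_1$ to $E(\cdot\mid x_1)$.

**(C1)** $(Y(0),Y(1))\perp D\mid X$, and $c_0\le p\le 1-c_0$ for some $c_0>0$. Both $X$ and $E(Y^4\mid X,D)$ are bounded, and $X_1$ has a Lebesgue density $f$.

Nothing else is assumed about the law of $X$.

Let $U=B^\top X\in\mathbb R^q$ be an index. A *twin* $X'$ is a copy of $X$ drawn conditionally independently given $U$. Define
$$\alpha=P(X_1'=X_1\mid X).$$
Thus $\alpha$ is the mass that the conditional law of $X_1$ given $U$ puts on the observed value of $X_1$. It is a function of $(X_1,U)$.

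A *system of branches* is a countable family of uniformly continuous maps $\chi_l:\mathbb R^q\to\mathbb R^k$ such that, almost surely on $\{\alpha>0\}$, $X_1=\chi_l(U)$ for some $l$. Such a system always exists. Indeed, the atoms of a conditional law can be enumerated measurably in $U$. By Lusin's theorem, each enumerating map is continuous on countably many compact sets whose union has probability one, and each restriction has a uniformly continuous extension.

## 3. Doubly Robust Estimation

For a kernel $K$ and a bandwidth $h$, let $K_i=K\{(X_{1i}-x_1)/h\}$. The estimator is
$$\hat\tau(x_1)=\frac{\sum_iK_i\hat\Psi_i}{\sum_iK_i},\qquad
\hat\Psi=\frac{D(Y-\hat m_1)}{\hat p}-\frac{(1-D)(Y-\hat m_0)}{1-\hat p}+\hat m_1-\hat m_0 .$$

One nuisance function is fitted by a parametric model that may be wrong. Its limit is denoted by $\tilde p$, with $\tilde p_1=\tilde p$ and $\tilde p_0=1-\tilde p$, or by $\tilde m_j$. The other has a dimension reduction structure, either
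$$m_j(X)=r_j(U_j),\quad U_j=B_j^\top X\quad(j=0,1),\tag{3.1}$$
or
$$p(X)=g(U),\quad U=A^\top X.\tag{3.2}$$

Ye et al. fit the links with higher-order Nadaraya–Watson smoothers. These rely on a smooth index density, which a single dummy variable can destroy. We use penalized least squares in the Sobolev space $\mathcal H=H^s(\mathbb R^q)$, with norm $\|\cdot\|$:
$$\hat r_j=\arg\min_{\phi\in\mathcal H}\sum_{i:D_i=j}\{Y_i-\phi(\hat B_j^\top X_i)\}^2+\|\phi\|^2 .\tag{3.3}$$
The fit $\hat g$ is defined in the same way, with response $D$ and all observations. We take $\hat p$ to be $\hat g(\hat A^\top X)$ clipped to $[c_0/2,1-c_0/2]$. Proposition 2 treats Nadaraya–Watson fits in the leading discrete case.

## 4. Asymptotic Properties

We study
$$Z_n(x_1)=\sqrt{nh^k}\{\hat\tau(x_1)-\tau_h(x_1)\},\qquad \tau_h(x_1)=E\{K_i\,\tau(X_{1i})\}/EK_i .$$
As usual, $\tau_h$ may be replaced by $\tau$ if $f$ and $\tau$ have $s_1$ continuous derivatives near $x_1$, $K$ has order $s_1$, and $nh^{2s_1+k}\to0$.

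Conditions (C2), (C3), (A1) and (A2) are listed in Section 7.1. Condition (A2) asks the link fit to resolve finer detail than the window $h$, as the bandwidth conditions of Ye et al. do. With Lipschitz branches it holds when $nh^{2s+k}\to\infty$.

Every variance below has the form $V_\bullet(x_1)=\|K\|_2^2\,\sigma_\bullet^2(x_1)/f(x_1)$. The known ones correspond to
$$\sigma_0^2=\operatorname{Var}(\delta\mid x_1),\qquad \sigma_1^2=\sigma_0^2+\sum_jE\Big(\frac{v_j}{p_j}\,\Big|\,x_1\Big),$$
$$\sigma_2^2=\sigma_0^2+\sum_jE\Big(\frac{p_jv_j}{\tilde p_j^2}\,\Big|\,x_1\Big),\qquad \sigma_3^2=\sigma_1^2+E\{p(1-p)c^2\mid x_1\},$$
where $c=(m_1-\tilde m_1)/p_1+(m_0-\tilde m_0)/p_0$. Here $V_0$ is the variance of the OR estimator with known regressions. "Almost every $x_1$" always refers to Lebesgue measure on $\{f>0\}$.

### 4.1 The Case With a Misspecified Propensity Score

Put
$$e_j=\frac{p_jv_j}{\tilde p_j},\qquad \lambda_j=\frac{1-p_j/\tilde p_j}{E(p_j\mid U_j)}.$$
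In any term with subscript $j$, $X'$ is a twin for the index $U_j$, and $\alpha_j$ is the corresponding atom. Define
$$G_j=e_j(X)\lambda_j(X')+e_j(X')\lambda_j(X)+\lambda_j(X)\lambda_j(X')E(p_jv_j\mid U_j),$$
$$\Gamma(x_1,t)=\sum_jE\big[G_j\,1\{X_1'=X_1+t\}\mid x_1\big].$$

**Theorem 1.** *Suppose that (C1)–(C3) and (3.1) hold, and that both indices satisfy (A1) and (A2). Let the PS be fitted parametrically and the OR by (3.3).*

*1) For almost every $x_1$, $Z_n(x_1)\xrightarrow{d}N(0,V_5(x_1))$, where*
$$\sigma_5^2(x_1)=\sigma_2^2(x_1)+\Gamma(x_1,0).$$

*2) Fix $t\ne0$. For almost every $x_1$ with $f(x_1+t)>0$, the pair $(Z_n(x_1),Z_n(x_1+t))$ is asymptotically normal with covariance $\|K\|_2^2\,\Gamma(x_1,t)/f(x_1+t)$.*

**Remark 1.** If $\alpha_0=\alpha_1=0$, then $V_5=V_2$. Suppose instead that $(X_1,U_j)$ determines $X$ and that $v_j$ is a function of $U_j$. Then $X_1'=X_1$ implies $X'=X$, and substitution gives
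$$\sigma_5^2=\sigma_0^2+\sum_jE\Big\{\pi_j\frac{v_j}{p_j}+(1-\pi_j)\frac{p_jv_j}{\tilde p_j^2}\,\Big|\,x_1\Big\},\qquad \pi_j=\frac{\alpha_jp_j}{E(p_j\mid U_j)}\in[0,1].\tag{4.1}$$
So a unit's misspecification is absorbed in the proportion $\pi_j$. This is the share of its own covariate value among the units in arm $j$ that have its index. If the indices determine $X$, then $\pi_j=1$ and $V_5=V_1$.

The usual standard error misses $\Gamma$, but it can be corrected without estimating any atoms. Given the covariates, treatments, fitted indices and fitted PS, the estimator is linear in the outcomes, say $\hat\tau=\sum_iw_iY_i$. Let $\bar K_i=K_i/\sum_lK_l$.

**Proposition 1.** *Under the conditions of Theorem 1, for almost every $x_1$,*
$$nh^k\sum_i\bar K_i^2(\hat\Psi_i-\hat\tau)^2\xrightarrow{p}V_2(x_1),$$
$$nh^k\sum_i\Big[w_i\{Y_i-\hat m_{D_i}(X_i)\}+\bar K_i\{\hat m_1(X_i)-\hat m_0(X_i)-\hat\tau\}\Big]^2\xrightarrow{p}V_5(x_1).$$

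The next result shows that partial absorption also occurs with kernel fits.

**Proposition 2.** *Assume (C1)–(C3) and (3.1), with $k=1$, $X=(X_1,Z)$, $Z$ finitely valued, $U_j=X_1+\theta_j^\top Z$ and Lipschitz links. Suppose that:*

- *the conditional densities of $X_1$ given $Z$ are positive and continuous on a common open interval and vanish outside it;*
- *$p$ and $\tilde p$ have finitely many discontinuities;*
- *$\hat\theta_j$ is root-$n$ consistent and rounded as in (A1).*

*Replace (3.3) by a Nadaraya–Watson fit whose kernel is a symmetric, Lipschitz, compactly supported density. Let its bandwidth $b$ satisfy $b=o(h)$, $nhb^2\to0$ and $nb/\log n\to\infty$, and let $nh^2\to\infty$. Then the conclusions of Theorem 1 hold.*

### 4.2 The Case With Misspecified Outcome Regressions

Here $X'$ and $\alpha$ refer to the index in (3.2).

**Theorem 2.** *Suppose that (C1)–(C3), (3.2), (A1) and (A2) hold, and that $n^{q/s}=o(nh^k)$. Let the OR be fitted parametrically and the PS on its index. Then the conclusions of Theorem 1 hold with $\sigma_2^2$ replaced by $\sigma_3^2$ and $\Gamma(x_1,t)$ replaced by*
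$$-E\big[p(1-p)\,c(X)c(X')\,1\{X_1'=X_1+t\}\mid x_1\big].$$
*In particular, the asymptotic variance is $V_6$, where*
$$\sigma_6^2=\sigma_3^2-E\big[\alpha\,p(1-p)\{E(c\mid X_1,U)\}^2\mid x_1\big]\in[\sigma_1^2,\sigma_3^2].$$

**Remark 2.** The proofs also cover the singly robust estimators. Setting $1/\tilde p_j=0$ in Theorem 1 gives the semiparametric OR estimator. Setting $\tilde m_j=0$ in Theorem 2 gives the semiparametric weighting estimator. The cases separated by Li et al. (2020) and Zhou and Zhu (2020) correspond to $\alpha\equiv0$ and $\alpha\equiv1$.

### 4.3 A Further Study: Which Covariate Laws Have Atoms

Call the design *analytic* if the law of $X$ is a countable mixture of laws of $\psi(T)$, where $T$ has a density on a connected open Euclidean set and $\psi$ is real analytic. The dimension of $T$ may differ between components. This covers dummies, counts, censored variables, polynomial and spline terms, and their interactions.

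Let $\psi_1$ be the first $k$ coordinates of $\psi$. Call a component *resolved* if the Jacobians of $(B^\top\psi,\psi_1)$ and of $B^\top\psi$ have the same maximal rank.

**Theorem 3.** *For an analytic design and every $B$, almost surely $\alpha>0$ on resolved components and $\alpha=0$ on the others. The branches can be chosen Lipschitz.*

**Remark 3.** Let $X=(X_c,Z)$, where $Z$ is discrete and $X_c$ contains $X_1$ and has a density given $Z$. Let $B_c$ be the rows of $B$ that multiply $X_c$. Then there are atoms exactly when $X_1$ is a linear function of $B_c^\top X_c$. The coefficients of $Z$ affect the sizes of the atoms but not their existence.

Without $Z$, we recover the limits $V_2$ and $V_3$ of Ye et al., provided that $X_1$ is not a linear function of the index. If it is, then $\alpha=1$ and the limits are in general different.

For an arbitrary law $\mu$ of $X$, we measure intrinsic dimension by
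$$\dim(x)=\liminf_{\rho\downarrow0}\frac{\log\mu\{y:|y-x|\le\rho\}}{\log\rho}.$$

**Theorem 4.** *Let $X$ be bounded and let $X_1$ have a density. For Lebesgue almost every $B\in\mathbb R^{d\times q}$:*

*1) $\alpha=0$ almost surely on $\{\dim(X)>q\}$.*

*2) $X'=X$ almost surely on $\{\dim(X)<q\}$.*

*3) If the lower limit defining $\dim(X)$ is almost surely a limit, equal to a constant $d_*<q$, then the branches can be chosen Hölder with any given exponent below one. In this case (A2) holds whenever $nh^{2s+k+\eta}\to\infty$ for some $\eta>0$.*

**Remark 4.** At the critical dimension, an analytic component whose Jacobian has maximal rank $q$ is resolved for almost every $B$. This completes Table 1. For example, let $X$ consist of two continuous variables and any number of their powers and interactions with dummies. A generic single index absorbs nothing. A generic double index has atoms. A generic triple index absorbs everything, however large $d$ is.

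### 4.4 A Comparison With the Efficiency Bound

The atoms also limit what any estimator can achieve under (3.1). Put $I_j=E(p_j/v_j\mid U_j)$ and
$$\sigma_*^2=\sigma_0^2+\sum_jE(\alpha_j/I_j\mid x_1).$$

**Theorem 5.** *Assume (C1), (C2), (3.1), (A1) and (A2). Let $Y$ be normal given $(X,D)$, with $v_j$ bounded away from zero. Treat $p$, $v_j$ and $B_j$ as known. For almost every $x_1$ there are laws $P_{n,\vartheta}$ satisfying (3.1) such that*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{|\vartheta|\le M}\ nh^kE_{n,\vartheta}\{T_n-\tau_h(x_1;P_{n,\vartheta})\}^2\ \ge\ V_*(x_1).$$
*The infimum is over all estimators. For bounded $\vartheta$, the links of $P_{n,\vartheta}$ tend to $r_j$ in $\mathcal H$, and its covariate density relative to $\mu$ tends uniformly to one.*

*The OR estimator obtained by weighting the squares in (3.3) by $1/v_j$ has asymptotic variance $V_*(x_1)$.*

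**Remark 5.** For the smoothed effect $\tau_h$, knowing the index structure is thus as good as knowing the regressions exactly when there are no atoms at $x_1$. When the indices determine $X$, the bound equals $V_1$. In general $V_0\le V_*\le V_1$, because $I_j\ge\alpha_jE(p_j/v_j\mid X_1,U_j)$ and Jensen's inequality applies.

## 5. Numerical Study

We evaluate the limits exactly in a design with one dummy variable. No simulation is involved.

Let $X_1$ be uniform on $(0,2)$, let $Z$ be an independent fair binary variable, and put $U=X_1+Z$. Take $Y(0)=U$ and $Y(1)=U+\varepsilon$, with $\varepsilon$ independent standard normal. Let $p=a$ on $\{1<U<2\}$ and $p=1-a$ elsewhere. Since $E(p\mid X_1)=E(p\mid Z)=1/2$, a logistic regression on $(1,X_1,Z)$ converges to $\tilde p=1/2$.

Take $x_1\in(0,1)$. A unit $(x_1,0)$ is determined by its index, so $\pi_1=1$. A unit $(x_1,1)$ shares its index with $(x_1+1,0)$, so $\pi_1=1/2$. Formula (4.1) gives
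$$\sigma_5^2=\frac1{2(1-a)}+\frac1{4a}+a,$$
and the definition of $\Gamma$ gives $\Gamma(x_1,1)=1/(4a)-a$. By symmetry, the variance at $x_1+1$ equals that at $x_1$.

**Table 2.** Exact limits. The last column is the coverage of a nominal 95% interval based on the usual standard error.

| $a$ | $\sigma_1^2$ | $\sigma_2^2$ | $\sigma_5^2$ | Correlation at lag 1 | Coverage |
|---|---|---|---|---|---|
| $3/4$ | $32/12$ | $24/12$ | $37/12$ | $-5/37$ | 0.886 |
| $1/4$ | $32/12$ | $24/12$ | $23/12$ | $9/23$ | 0.955 |

The two rows have the same $V_1$ and the same $V_2$. In the first row the single-index fit gives a larger variance than both the parametric and the nonparametric fit. In the second it gives a smaller variance than both. By Proposition 2, the same limits of $Z_n$ arise with Nadaraya–Watson fits.

## 6. Conclusion

An index absorbs misspecification through the atoms of $X_1$ given that index. This one rule gives the known variances and the new intermediate ones, and it explains the threshold at the intrinsic dimension. With discrete controls, the usual standard error can be too small, and the second formula of Proposition 1 should be used.

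The results are pointwise, for almost every $x_1$. For very irregular laws, (A2) may force $h$ to decrease so slowly that $\tau_h$ cannot be replaced by $\tau$. Theorems 1 and 2 apply to non-analytic laws of dimension exactly $q$, but we have not classified their atoms.

## 7. Supplementary Material

### 7.1 Technical Conditions

**(C2)** $K$ is Lipschitz and compactly supported, with $\int K=1$. Also $h\to0$ and $nh^k\to\infty$.

**(C3)** The parametric working models are bounded and Lipschitz in their parameters, uniformly in $x$. The working PS is bounded away from 0 and 1. The fitted parameters are within $O_p(n^{-1/2})$ of fixed limits.

For each fitted index, of dimension $q$, we assume the following.

**(A1)** The link belongs to $H^s(\mathbb R^q)$ for an integer $s>q/2+1$. The index matrix is known, or it is estimated with error $O_p(n^{-1/2})$ and rounded to a grid of mesh $n^{-1/2}$.

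**(A2)** There are a system of branches and numbers $b_n\to0$ such that $nh^kb_n^{2s}\to\infty$ and, for each $l$,
$$\sup_{|u-u'|\le b_n}|\chi_l(u)-\chi_l(u')|=o(h).$$

Condition (A2) is void if $\alpha=0$. For every law it holds when $h\to0$ slowly enough: take $b_n=n^{-1/(4s)}$ and use a diagonal argument. With Lipschitz branches and $s_1>s\ge q+k$, all the bandwidth conditions of Theorems 1 and 2, together with undersmoothing, hold for $h=n^{-\eta}$ with $1/(2s_1+k)<\eta<1/(2s+k)$.

The rounding in (A1) is Le Cam's device. With probability arbitrarily close to one, the rounded estimator lies in a deterministic set of bounded cardinality. It therefore suffices to prove that remainders vanish along every deterministic sequence $B_n=B+O(n^{-1/2})$. We do so, writing $\hat U=B_n^\top X$.

Throughout, $\mathbb P_n$ is the sample average, $C$ is a generic constant, and
$$\kappa(z)=h^{-k/2}K\{(z-x_1)/h\},\qquad \kappa=\kappa(X_1).$$

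We use Lebesgue's differentiation theorem for finite measures. At almost every $x_1$, the mass of a shrinking ball divided by its volume tends to the density of the absolutely continuous part, which is finite. At Lebesgue points we have $E\kappa^2=O(1)$, $E|\kappa|=O(h^{k/2})$ and $\tau_h\to\tau(x_1)$. Moreover,
$$Z_n(x_1)=\hat f^{-1}\sqrt n\,\mathbb P_n\kappa(\hat\Psi-\tau_h),\qquad \hat f=h^{-k/2}\mathbb P_n\kappa\xrightarrow{p}f(x_1).\tag{7.1}$$

### 7.2 Three Lemmas

The first lemma is a local version of the computation behind Wiener's theorem on the atoms of a measure.

**Lemma 1.** *Let $T$ be any random vector in $\mathbb R^k$ and $G$ any integrable random variable. For almost every $x_1$,*
$$E\{G\,\kappa(X_1)\kappa(T)\}\to\|K\|_2^2f(x_1)\,E[G\,1\{T=X_1\}\mid x_1].$$

*Proof.* The event $\{T=X_1\}$ contributes the stated limit, by Lebesgue's theorem. Off this event, the product of kernels vanishes unless $0<|T-X_1|\le Ch$. Hence, for each integer $l$, the upper limit of the absolute remaining contribution is at most
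$$Cf(x_1)\,E[\,|G|\,1\{0<|T-X_1|\le1/l\}\mid x_1]$$
for almost every $x_1$. This tends to zero as $l\to\infty$. ∎

**Lemma 2.** *Assume (A2). Let $\gamma(X)$ be bounded and put $a_n(U)=E(\kappa\gamma\mid U)$. For almost every $x_1$ there are $\phi_n\in\mathcal H$ with*
$$E\{a_n(U)-\phi_n(U)\}^2+\|\phi_n\|^2/n\to0 .$$

*Proof.* Define
$$N(\gamma)=\limsup_n\ \inf_{\phi\in\mathcal H}\big[E\{E(\kappa\gamma\mid U)-\phi(U)\}^2+\|\phi\|^2/n\big]^{1/2}.$$
This is subadditive in $\gamma$, and we must show that it vanishes. Let $E_0=\{\alpha=0\}$. For $l\ge1$, let $E_l$ be the event that $\alpha>0$ and $l$ is the first index with $X_1=\chi_l(U)$.

For $\gamma1_{E_0}$, take $\phi=0$. The second moment of $E(\kappa\gamma1_{E_0}\mid U)$ is an expectation over $X$ and its twin, so Lemma 1 applies with $T=X_1'$. Since $P(E_0\cap\{X_1'=X_1\})=0$, we get $N(\gamma1_{E_0})=0$.

For the tail, Jensen's inequality gives
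$$N\Big(\gamma\sum_{l>L}1_{E_l}\Big)^2\le Cf(x_1)\sum_{l>L}P(E_l\mid x_1),$$
which tends to zero as $L\to\infty$. It remains to treat a single $l\ge1$. For it,
$$E(\kappa\gamma1_{E_l}\mid U)=\omega(U)\,\kappa(\chi_l(U)),\qquad \omega(U)=E(\gamma1_{E_l}\mid U).$$

Choose continuous, compactly supported $\omega_i$ with $\sum_iE(\omega-\omega_i)^2(U)<\infty$. Push the measure $(\omega-\omega_i)^2dP_U$ forward by $\chi_l$, and let $\varrho_i$ be the density of the absolutely continuous part of the image. For almost every $x_1$,
$$\limsup_nE\{(\omega-\omega_i)^2(U)\,\kappa^2(\chi_l(U))\}\le C\varrho_i(x_1).$$
Since $\sum_i\int\varrho_i<\infty$, we have $\varrho_i(x_1)\to0$ almost everywhere. So it suffices to approximate $F_n=\omega_i\cdot(\kappa\circ\chi_l)$ for fixed $i$.

Let $F_n^*$ be the convolution of $F_n$ with a standard mollifier of radius $b_n$. As $|F_n|\le Ch^{-k/2}$ and its support lies in a fixed compact set,
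$$\|F_n^*\|^2\le Ch^{-k}b_n^{-2s}=o(n).$$
By (A2), the Lipschitz property of $K$ and the uniform continuity of $\omega_i$,
$$|F_n^*-F_n|(u)\le o(h^{-k/2})\,1\{|\chi_l(u)-x_1|\le Ch\}$$
uniformly in $u$. The indicator has expectation $O(h^k)$ for almost every $x_1$. Hence $E(F_n^*-F_n)^2(U)\to0$. ∎

The third lemma treats both kinds of link fit. Let $\hat r$ minimize $\sum_iR_i\{Y_i^\circ-\phi(\hat U_i)\}^2+\|\phi\|^2$ in one of the following settings.

- *Outcome fit.* Here $Y^\circ=Y$, $r=r_j$, and $R$ is $1\{D=j\}$ times a function of $X$ bounded away from zero and infinity. The σ-field $\mathcal F$ is generated by all $(X_i,D_i)$, and $\zeta$ is a bounded function of $(X,D)$.
- *Propensity fit.* Here $Y^\circ=D$, $r=g$ and $R=1$. The σ-field $\mathcal F$ is generated by all $X_i$, and $\zeta$ is a bounded function of $X$.

Put $\xi=\kappa\zeta$ and $a_n(U)=E(\xi\mid U)/E(R\mid U)$. Introduce the inner product
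$$[\phi,\phi']=\sum_iR_i\phi(\hat U_i)\phi'(\hat U_i)+\langle\phi,\phi'\rangle .$$
The fit $\hat r$ satisfies the first equation below, and the second defines $\hat a\in\mathcal H$:
$$[\hat r,\phi]=\sum_iR_iY_i^\circ\phi(\hat U_i),\qquad [\hat a,\phi]=\sum_i\xi_i\phi(\hat U_i)\qquad(\phi\in\mathcal H).\tag{7.2}$$
This duality between ridge fits and balancing weights, and the use of a fixed penalty, are known for fixed functionals (Hirshberg, Maleki and Zubizarreta, 2019; see also Bruns-Smith et al., 2023).

**Lemma 3.** *Under (C1), (C2), (A1) and (A2), for almost every $x_1$:*

*(i) $\max_iE[\{\hat r(\hat U_i)-r(U_i)\}^2\mid\mathcal F]=o_p(1)$;*

*(ii) $\mathbb P_nR\{\hat a(\hat U)-a_n(U)\}^2+\|\hat a\|^2/n=o_p(1)$;*

*(iii) $\sqrt n\,\mathbb P_n\xi\{\hat r(\hat U)-r(U)\}=\sqrt n\,\mathbb P_nR\,a_n(U)\{Y^\circ-r(U)\}+o_p(1)$.*

*Proof.* Let $\Phi(u)\in\mathcal H$ represent evaluation at $u$. By Sobolev embedding, $\Phi$ is bounded and Lipschitz. In particular,
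$$|\phi(\hat U_i)-\phi(U_i)|\le C\|\phi\|/\sqrt n.\tag{7.3}$$

Let $\rho_n$ be the supremum of $|\phi(u)|$ over $[\phi,\phi]\le1$ and over $u$ in the support of $U$ or among the $\hat U_i$. We claim that $\rho_n=o_p(1)$. Fix a finite $\eta$-net $\{u_l\}$ in the support. With probability tending to one, the observations with $|U_i-u_l|\le\eta$ have total weight $\sum R_i\ge c_\eta n$, for each $l$. One of them therefore has $|\phi(\hat U_i)|\le(c_\eta n)^{-1/2}$. The Lipschitz property gives $\rho_n\le C\eta+o_p(1)$, which proves the claim.

(i) Let $\phi_u$ represent evaluation at $u$ for $[\cdot,\cdot]$, so that $[\phi_u,\phi_u]\le\rho_n^2$ at the points considered. By (7.2),
$$(\hat r-r)(u)=\sum_iR_i\phi_u(\hat U_i)\{Y_i^\circ-r(\hat U_i)\}-\langle r,\phi_u\rangle .$$
The conditional variance is at most $C\rho_n^2$. By (7.3) and Cauchy–Schwarz, the conditional mean is at most $C\rho_n$ in absolute value. One more use of (7.3) gives (i).

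(ii) Take $\phi_n$ from Lemma 2 with $\gamma=E(\zeta\mid X)/E(R\mid U)$. Put
$$\Delta=\hat a-\phi_n,\qquad Q^2=[\Delta,\Delta]/n,\qquad \xi^\circ=\xi-Ra_n(U).$$
Then $E(\xi^\circ\mid U)=0$, $E(\xi^\circ)^2=O(1)$ and $E|\xi^\circ|=O(h^{k/2})$. By (7.2),
$$Q^2=\mathbb P_n\xi^\circ\Delta(U)+\mathbb P_n\xi^\circ\{\Delta(\hat U)-\Delta(U)\}+\mathbb P_nR\{a_n(U)-\phi_n(\hat U)\}\Delta(\hat U)-\langle\phi_n,\Delta\rangle/n .$$
The second term is at most $CQ\,\mathbb P_n|\xi^\circ|=o_p(1)Q$. The third and fourth are $o_p(1)Q$ by Cauchy–Schwarz, (7.3) and Lemma 2.

The first term is the inner product of $\Delta/\sqrt n$ with $n^{-1/2}\sum_i\xi_i^\circ\Phi(U_i)$. Move each $U_i$ to its nearest net point. This writes the latter vector as
$$\sum_lS_{nl}\Phi(u_l)+H_n,\qquad S_{nl}=O_p(1),\quad E\|H_n\|^2\le C\eta^2,$$
where both bounds use $E(\xi^\circ\mid U)=0$. The first term is therefore at most $(\rho_n\sum_l|S_{nl}|+\|H_n\|)Q$. Since $\eta$ is arbitrary, $Q=o_p(1)$. With Lemma 2 and (7.3), this gives (ii).

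(iii) Write $\hat a_i=\hat a(\hat U_i)$. Using (7.2) with $\phi=\hat a$, $\hat r$ and $r$,
$$\sum_i\xi_i\{\hat r(\hat U_i)-r(U_i)\}=\sum_iR_i\hat a_i\{Y_i^\circ-r(U_i)\}+\sum_i(\xi_i-R_i\hat a_i)\{r(\hat U_i)-r(U_i)\}-\langle\hat a,r\rangle .$$
Divide by $\sqrt n$. The last term is $o_p(1)$ by (ii). The middle term is at most $C\,\mathbb P_n|\xi-R\hat a|$, which is $o_p(1)$ by (ii) and $E|\xi^\circ|\to0$. In the first term, $\hat a$ is $\mathcal F$-measurable and the weighted residuals are conditionally independent and centered. Replacing $\hat a_i$ by $a_n(U_i)$ thus creates an error whose conditional variance is $o_p(1)$, by (ii). ∎

### 7.3 Proofs of Theorem 1 and Propositions 1 and 2

**Theorem 1.** Let $\varepsilon=Y-m_D(X)$, and let $\Psi_2$ be $\hat\Psi$ evaluated at $(\tilde p,m_0,m_1)$. Replacing the fitted PS by $\tilde p$ in (7.1) costs
$$O_p(1)\,\mathbb P_n|\kappa|\,|Y-\hat m_D|=o_p(1),$$
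by (C3) and Lemma 3(i). After this replacement,
$$\hat\Psi-\Psi_2=\zeta_1(\hat m_1-m_1)-\zeta_0(\hat m_0-m_0),\qquad \zeta_j=1-1\{D=j\}/\tilde p_j .$$

Put $a_j=E(\kappa\lambda_j\mid U_j)$. Lemma 3(iii) gives $\hat fZ_n(x_1)=\sqrt n\,\mathbb P_nL_n+o_p(1)$, where
$$L_n=\kappa(\Psi_2-\tau_h)+\{Da_1-(1-D)a_0\}\varepsilon .\tag{7.4}$$
This variable is centered. The functions $\kappa$ and $a_j$ are bounded by $Ch^{-k/2}$ and have bounded second moments. Hence $EL_n^4=O(h^{-k})=o(n)$, which is Lyapunov's condition.

Let a superscript $t$ mark the same quantities at $x_1+t$. The products between the two treatment arms vanish, so
$$EL_nL_n^t=E\kappa\kappa^t(\Psi_2-\tau_h)(\Psi_2-\tau_h^t)+\sum_jE\big(e_j\kappa a_j^t+e_j\kappa^ta_j+p_jv_ja_ja_j^t\big).$$
The first term tends to $\|K\|_2^2f(x_1)\sigma_2^2$ if $t=0$, and is eventually zero otherwise. By the conditional independence of twins, the $j$th summand equals
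$$E\{G_j\,\kappa(X_1)\kappa(X_1'-t)\}.$$
Lemma 1, with $T=X_1'-t$, shows that the sum tends to $\|K\|_2^2f(x_1)\Gamma(x_1,t)$. The Cramér–Wold device and Slutsky's theorem finish the proof. ∎

**Proposition 1.** By Lemma 3(i) and (C3), $\mathbb P_n\kappa^2(\hat\Psi-\Psi_2)^2=o_p(1)$. Also $\hat\tau-\tau_h=o_p(1)$. With the fourth moment bound, this gives the first limit.

By (7.2), a unit in arm $j$ has
$$w_i=\pm\frac{\kappa_i/\hat p_j(X_i)+\hat a_{ji}}{\sum_l\kappa_l},$$
with the plus sign for $j=1$. Here $\hat a_j$ is computed from the fitted PS. The second statistic is therefore $\hat f^{-2}\mathbb P_n\hat L_n^2$, where $\hat L_n$ is (7.4) with $\hat\Psi$, $\hat\tau$, $\hat a_j$ and fitted residuals.

Computing $\hat a_j$ from $\tilde p$ instead changes $\xi$ only in arm $j$, by a vector of Euclidean norm $O_p(1)$. The ridge hat matrix is a contraction, so the values of $\hat a_j$ in that arm also change by $O_p(1)$ in Euclidean norm. The largest squared residual is $o_p(n)$, so this change is negligible.

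Now $\kappa_i$ and $\hat a_{ji}$ are $\mathcal F$-measurable, and Lemma 3(i) and (ii) give $\mathbb P_n(\hat L_n-L_n)^2=o_p(1)$. Finally, $\mathbb P_nL_n^2-EL_n^2=o_p(1)$ because $EL_n^4=o(n)$. ∎

**Proposition 2.** Fix an arm, and take $R=1\{D=j\}$ and $\xi=\kappa\zeta_j$. Let $\nu$ be the density of $U_j$ multiplied by $E(R\mid U_j)$. Let $\gamma(x,z)$ be the joint density of $(X_1,Z)$ multiplied by $1-p_j/\tilde p_j$. Put $u_z=x_1+\theta_j^\top z$.

For all but finitely many $x_1$ in the interval, $\nu$ is positive and continuous at each $u_z$, and $\gamma$ is continuous at each $(x_1,z)$. Then, uniformly in $u$,
$$h^{1/2}a_n(u)=\sum_zK\Big(\frac{u-u_z}h\Big)\frac{\gamma(x_1,z)}{\nu(u_z)}+o(1).\tag{7.5}$$

Let $W_b$ be the rescaled smoothing kernel, and put
$$\hat\nu(u)=\mathbb P_nRW_b(u-\hat U),\qquad \hat a(u)=\mathbb P_n\{\xi W_b(u-\hat U)/\hat\nu(\hat U)\}.$$
Bernstein's inequality on a polynomially fine grid shows that the kernel averages of $1$, $R$ and $h^{1/2}\xi$ are within $o_p(1)$ of their means, uniformly near the $u_z$. Since $b+n^{-1/2}=o(h)$, the function $h^{1/2}\hat a$ also satisfies (7.5), with error $o_p(1)$. Both $a_n$ and $\hat a$ vanish outside finitely many intervals of length $O(h)$. Hence $\mathbb P_n\{\hat a(\hat U)-a_n(U)\}^2=o_p(1)$.

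The smoothing weights are nonnegative and the link is Lipschitz, so
$$\sqrt n\,\mathbb P_n\xi(\hat m_j-m_j)=\sqrt n\,\mathbb P_nR\,\hat a(\hat U)\varepsilon+O_p\{\sqrt{nh}\,(b+n^{-1/2})\}.$$
This gives Lemma 3(iii). At points with $K_i\ne0$, the conditional mean squared error of the fit is uniformly $O_p\{b^2+1/(nb)\}$. That is all the proof of Theorem 1 needs from Lemma 3(i), so the proof applies. ∎

### 7.4 Proof of Theorem 2

Let $\mathbf G$ be the Gram matrix of the $\Phi(\hat U_i)$, and let $S=\mathbf G(\mathbf G+I)^{-1}$ be the hat matrix. We first show that
$$\operatorname{tr}S^2\le\operatorname{tr}S\le Cn^{q/(2s)}=o(\sqrt{nh^k}).\tag{7.6}$$

Cover the data by $O(b^{-q})$ cubes of side $b$. By the Bramble–Hilbert lemma, on each cube $\phi$ is uniformly within $Cb^{s-q/2}\|\phi\|$ of its $L_2$ projection on polynomials of degree below $s$. Thus every $\Phi(\hat U_i)$ is within $Cb^{s-q/2}$ of one subspace of dimension $O(b^{-q})$. Apart from that many largest ones, the eigenvalues of $\mathbf G$ therefore sum to at most $Cnb^{2s-q}$. Taking $b=n^{-1/(2s)}$ gives (7.6).

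The errors $z_i=\hat g(\hat U_i)-p(X_i)$ form the vector $z=S(D-p)+\bar z$, where $\bar z=-(I-S)p$ depends only on the covariates. Comparing the noiseless ridge fit with $\phi=g$, and using (7.3), gives $|\bar z|\le\|g\|+C$. Hence $E(|z|^2\mid\mathcal F)\le C(1+\operatorname{tr}S)$.

Let $\Psi_1$ and $\Psi_3$ be $\hat\Psi$ evaluated at $(p,m_0,m_1)$ and $(p,\tilde m_0,\tilde m_1)$. Put
$$\tilde c=\frac{D(Y-\tilde m_1)}{p^2}+\frac{(1-D)(Y-\tilde m_0)}{(1-p)^2},$$
so that $E(\tilde c\mid X)=c$. Clipping occurs only when $|z_i|>c_0/2$. Taylor's theorem therefore gives, uniformly in $i$,
$$\hat\Psi_i=\Psi_{3i}-\tilde c_iz_i+O\{(1+|Y_i|)z_i^2\}+O_p(n^{-1/2}).$$
The two remainders contribute $O_p\{(1+\operatorname{tr}S)/\sqrt{nh^k}\}$ and $O_p(h^{k/2})$ to (7.1).

Next consider $\sqrt n\,\mathbb P_n\kappa(\tilde c-c)z$, conditionally on the covariates. It has three parts.

- The part from $\bar z$ is centered, with variance at most $C/(nh^k)$.
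- The part from the diagonal of $S$ has mean absolute value at most $C\operatorname{tr}S/\sqrt{nh^k}$.
- The off-diagonal part is centered, with variance at most $C\operatorname{tr}S^2/(nh^k)$.

All three vanish by (7.6). Apply Lemma 3(iii) with $\zeta=c$, and note that $\Psi_3=\Psi_1+(D-p)c$. We obtain $\hat fZ_n=\sqrt n\,\mathbb P_nL_n+o_p(1)$, now with
$$L_n=\kappa(\Psi_1-\tau_h)+(D-p)\{\kappa c-E(\kappa c\mid U)\}.$$

Since $E(\Psi_1\mid X,D)=\delta$ and $p$ is a function of $U$,
$$EL_nL_n^t=E\kappa\kappa^t(\Psi_3-\tau_h)(\Psi_3-\tau_h^t)-E\{p(1-p)c(X)c(X')\kappa(X_1)\kappa(X_1'-t)\}.$$
Lemma 1 and Lyapunov's theorem apply as before. Finally,
$$E[c(X)c(X')1\{X_1'=X_1\}\mid X_1,U]=\alpha\{E(c\mid X_1,U)\}^2,$$
which lies between $0$ and $E(c^2\mid X_1,U)$. This gives the formula and bounds for $\sigma_6^2$. ∎

### 7.5 Proofs of Theorems 3 and 4

We use two observations.

**(O1)** For any measurable $\chi$, $\alpha>0$ almost surely on $\{X_1=\chi(U)\}$. Indeed, given $U$, this event is null unless $\chi(U)$ is an atom.

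**(O2)** If $X_1$ has no atoms conditionally on $U$ and an event $F$, then $\alpha=0$ almost surely on $F$. Indeed, $\alpha>0$ places $X_1$ in a countable set determined by $U$.

**Theorem 3.** Fix a component. By analyticity, both Jacobians have maximal rank outside a closed null set. By the constant rank theorem, the rest is covered by countably many compact coordinate boxes, with coordinates $(y,z)$ such that $y$ is a subvector of $U$ and $U$ is a function of $y$.

If the component is resolved, then $\partial\psi_1/\partial z=0$ on each box. There $X_1$ is a Lipschitz function of $y$, and hence of $U$. Extend this function to a Lipschitz map on $\mathbb R^q$ and apply (O1).

If it is not resolved, some coordinate of $\psi_1$ has a differential independent of $dy$. We may choose the boxes so that it is one of the coordinates $z$. Since $(y,z)$ has a density, this coordinate has no atoms given $y$. Apply (O2).

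The maps from the resolved components thus form a system of branches. ∎

**Theorem 4.** Part 1 adapts the energy method for projections and slices (Mattila, 1995, Chapters 9 and 10). Parts 2 and 3 adapt the almost sure embedding arguments of Barański, Gutman and Śpiewak (2020, 2023).

Let $B$ be uniform on an arbitrary bounded cube of matrices. Its columns are independent, so
$$P_B(|B^\top w|\le b)\le C(b/|w|)^q\qquad(w\ne0).\tag{7.7}$$

1) The set $\{\dim>q\}$ is covered by the sets
$$F_l=\{x:\ \mu(|y-x|\le\rho)\le l\rho^{q+1/l}\ \text{for all }\rho>0\},\qquad l=1,2,\dots$$
Fix $F=F_l$. Then $\iint_{F\times F}|x-y|^{-q}\,d\mu\,d\mu<\infty$.

Let $Q$ range over dyadic cubes of side $b$ in $\mathbb R^q$, and $J$ over dyadic cubes of side $\eta$ in $\mathbb R^k$. Put
$$T_{b,\eta}(B)=b^{-q}\sum_{Q,J}P(X\in F,\ U\in Q,\ X_1\in J)^2 .$$
As $b\downarrow0$, this increases to a limit $T_\eta(B)$. By (7.7) and monotone convergence,
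$$E_BT_\eta\le C\iint_{F\times F}|x-y|^{-q}\,1\{|x_1-y_1|\le\sqrt k\,\eta\}\,d\mu\,d\mu .$$
The right side tends to zero with $\eta$, because $X_1$ has a density. By Fatou's lemma, for almost every $B$ all $T_\eta(B)$ are finite and $\liminf_{\eta\to0}T_\eta(B)=0$.

Fix such a $B$. The dyadic histograms of $U$ on $\{X\in F,X_1\in J\}$ form an $L_2$-bounded martingale. So this part of the law of $U$ has a density $\nu_J$, and $T_\eta=\sum_J\int\nu_J^2$. The sum $\nu=\sum_J\nu_J$ does not depend on $\eta$, and
$$T_\eta\ge\int\nu(u)^2\sum_zP(X_1=z\mid U=u,X\in F)^2\,du .$$
The right side must be zero, and (O2) applies.

2) For any $t$, the set on which $\limsup_{\rho\to0}\rho^{-t}\mu(|y-x|\le\rho)=\infty$ has $t$-dimensional Hausdorff measure zero (Mattila, 1995, Theorem 6.9). Hence $\{\dim<q\}$ has $q$-dimensional measure zero. Let $E$ be a σ-compact subset of it with the same $\mu$-measure.

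Fix $x$ and $\rho>0$. Cover $\{y\in E:|y-x|\ge\rho\}$ by balls centered in this set, with radii $b_i$ such that $\sum b_i^q$ is arbitrarily small. By (7.7), the probability that $B^\top y=B^\top x$ for some $y$ in the $i$th ball is at most $C(b_i/\rho)^q$. So, for almost every $B$, no point of $E\setminus\{x\}$ has the same index as $x$.

The exceptional pairs $(x,B)$ form a σ-compact set, and Fubini's theorem applies. For almost every $B$ we get $P(X'\in E,\,X'\ne X)=0$. The claim follows because $X$ and $X'$ are exchangeable.

3) Fix a rational $\beta\in(0,1)$ and a small $\eta'>0$. Up to a null set, $\mu$ is carried by countably many compact sets $E$, on each of which
$$C^{-1}\rho^{d_*+\eta'}\le\mu(|y-x|\le\rho)\le C\rho^{d_*-\eta'}\qquad(x\in E,\ \rho\le1).$$

Take $x\in E$, $\rho=2^{-i}$ and $b=\rho^{1/\beta}$. By a packing argument, the set $\{y\in E:\rho\le|y-x|\le2\rho\}$ is covered by at most $C\rho^{d_*-\eta'}b^{-d_*-\eta'}$ balls of radius $b$ centered in it. By (7.7), the probability that $|B^\top(y-x)|\le b$ for some such $y$ is at most
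$$C(b/\rho)^{q-d_*}(\rho b)^{-\eta'}.$$
This is summable in $i$ when $\eta'$ is small.

By the Borel–Cantelli lemma and Fubini's theorem, for almost every $B$ and almost every $x\in E$,
$$|y-x|\le2|B^\top(y-x)|^\beta$$
for all $y\in E$ within some distance $\rho(x)>0$ of $x$. Split $E$ according to whether $\rho(x)\ge1/l$, and then into pieces of diameter below $1/l$. On each piece, $x$ is a $\beta$-Hölder function of $B^\top x$. Hölder extensions of its first $k$ coordinates give the branches.

For (A2), take $b_n=h^{1+\eta/(2s)}$ and $\beta>\{1+\eta/(2s)\}^{-1}$. ∎

### 7.6 Proof of Theorem 5

Let $\phi_{jn}$ be the approximation of $E(\kappa\mid U_j)/I_j$ given by Lemma 2, and put $\bar\delta=\delta-\tau_h$. Define $P_{n,\vartheta}$ by the covariate law
$$(1+\vartheta n^{-1/2}\kappa\bar\delta)\,d\mu$$
and the links $r_1+\vartheta n^{-1/2}\phi_{1n}$ and $r_0-\vartheta n^{-1/2}\phi_{0n}$. This is a probability law for large $n$, because $E\kappa\bar\delta=0$ and $nh^k\to\infty$. The links converge in $\mathcal H$ by Lemma 2.

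By Lemmas 1 and 2, both $E(I_j\phi_{jn}^2)$ and $E(\kappa\phi_{jn})$ tend to $\|K\|_2^2f(x_1)E(\alpha_j/I_j\mid x_1)$. Uniformly in $|\vartheta|\le M$, the Fisher information of the sample is therefore
$$\Big\{E\kappa^2\bar\delta^2+\sum_jE(I_j\phi_{jn}^2)\Big\}\{1+o(1)\}\to\mathcal I:=f(x_1)^2V_*(x_1).$$

With $\phi=\phi_{0n}(U_0)+\phi_{1n}(U_1)$, direct calculation gives
$$\sqrt{nh^k}\{\tau_h(x_1;P_{n,\vartheta})-\tau_h\}=\frac{\vartheta(E\kappa^2\bar\delta^2+E\kappa\phi)+\vartheta^2n^{-1/2}E\kappa^2\bar\delta\phi}{h^{-k/2}E\kappa+\vartheta(nh^k)^{-1/2}E\kappa^2\bar\delta}.$$
The coefficient of $\vartheta^2$ in the numerator and that of $\vartheta$ in the denominator are $O\{(nh^k)^{-1/2}\}$. So the derivative in $\vartheta$ tends uniformly to $\mathcal I/f(x_1)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the squared prior mean of this derivative, divided by the sum of the mean Fisher information and the information of the prior. The squared-cosine prior on $[-M,M]$ has information $\pi^2/M^2$. The limiting bound is
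$$\frac{\{\mathcal I/f(x_1)\}^2}{\mathcal I+\pi^2/M^2},$$
which tends to $V_*(x_1)$ as $M\to\infty$.

For the last assertion, apply Lemma 3(iii) with $R=1\{D=j\}/v_j$ and $\zeta=1$. The linear term of the weighted OR estimator is
$$\kappa\bar\delta+\sum_j(2j-1)\,1\{D=j\}\,\frac{E(\kappa\mid U_j)}{v_jI_j}\,\varepsilon .$$
Its variance tends to $\mathcal I$ by Lemma 1, and Lyapunov's theorem applies as in Theorem 1. ∎
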